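# Topology-Aware VM Migration: A Short Proof of the Single Hot Server Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Menache, Naor and Shepherd studied the migration of virtual machines of unit transfer size in a capacitated tree network. Their main theorem concerns a single overloaded server. If a feasible migration relieves it, then one can find in polynomial time a migration that relieves it, respects every edge capacity, and overloads each destination by at most the load of one largest job. We give a short proof. The algorithm solves a linear program, deletes the variables of value zero, and repeats. The analysis is a single count of linear equations, with no sorting, buckets, auxiliary network or total unimodularity. The same count handles maximum throughput with several overloaded servers in a directed tree. By a separate argument, we reprove their throughput bounds for undirected trees, with ratio 4 in place of 8 under the same additive overload, and ratio 12 with no overload.

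## 1 Introduction

An overloaded (*hot*) server in a datacenter can be relieved by moving some of its virtual machines (VMs, or *jobs*) to *cold* servers. A migration policy must decide which jobs move and where they go. These decisions are limited by two resources, which are measured in different units.

**The Migration Model.** In the *constrained migration problem* (CoMP) of Jain, Menache, Naor and Shepherd [6], the network is a tree. An edge bounds the *number* of jobs that cross it, while a cold server bounds the total *load* of the jobs it receives. The problem contains knapsack, so one allows the server bounds to be exceeded by $\ell_{\max}$, the largest load of a job.

The proof of the single hot server theorem in [6] adapts the rounding of Shmoys and Tardos [13]. It has three steps:

- Sort the fractional jobs at each cold server and split them into buckets, which become leaves of a larger tree.
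- Show that a second linear program on this tree is integral, using the total unimodularity of network matrices.
- Bound the overload by comparing consecutive buckets.

The shortest version of this method that we know is a referee's proof reported by Saha and Srinivasan [10, Section 2]. It is written for a bound on the number of jobs at each machine, and it adapts to trees. It replaces the buckets by constraints on prefixes of the sorted order and proves integrality by counting tight constraints. It still has all three steps.

**Contributions.** We treat the three settings of [6], with unit transfer sizes throughout.

1) *Single hot server* (Section 3). We prove [6, Theorem 1] in full by one count of tight constraints, made on the original variables. There is no auxiliary polytope to construct, and the load bound holds by the definition of the program. The only result we quote is that linear programming takes polynomial time. The price is that we solve polynomially many programs rather than two.

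2) *Multiple hot servers, directed trees* (Section 4). The same proof gives optimal throughput with overload at most $\ell_{\max}$.

3) *Multiple hot servers, undirected trees* (Section 5). We give a self-contained proof of [6, Theorems 2 and 3], with ratios 4 and 12 in place of 8 and $O(1)$. This section is independent of the main proof. Our comparisons are with the conference version of [6], which defers these two proofs to a technical report.

**Techniques.** The main proof is an instance of iterative relaxation [8]. Counting each variable once as $x$ and once as $1-x$ comes from work on degree-bounded problems [2, 7]. Ahmadian and Friggstad [1] and Linhares, Olver, Swamy and Zenklusen [9] drop a knapsack constraint once the sum of its terms $1-x$ is small. A remark of Singh recorded in [10] notes that iterative rounding also gives the load upper bounds of that paper.

The difficulty here is that the terms $1-x$ must pay for both the edges and the servers. Dividing them between the two, as a direct application of [9, Theorem 9] does, allows doubled edge capacities and overload $2\ell_{\max}$. We observe that no division is needed. Cut the tree at its saturated edges. In each piece the terms $1-x$ add up to an *integer*, and each server that still has a constraint contributes *more than one*. So every piece with a positive sum has a unit to spare, and that unit pays for the tree.

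## 2 The Constrained Migration Problem

We are given a tree $T$ on a node set $V$, with edge capacities $c_e\ge 0$, and disjoint sets of hot and cold servers in $V$. Each job $j\in J$ sits on a hot server $\mathrm{sv}(j)$. It has a load $\ell_j>0$, a value $w_j\ge0$, and a set $\mathrm{Dest}(j)$ of permitted cold servers. A cold server $k$ has free capacity $L_k\ge 0$, and a hot server $h$ has excess load $L_h$. All data are rational. Transfer sizes are one, so we may round each $c_e$ down to an integer.

If $T$ is directed, we remove from $\mathrm{Dest}(j)$ every server that cannot be reached from $\mathrm{sv}(j)$ by a directed path.

**Feasible Solutions.** A *migration* sends some of the jobs along $T$ to permitted destinations. It is *feasible* if each edge $e$ carries at most $c_e$ jobs and each cold server $k$ receives load at most $L_k$. It is *nearly feasible* if the same holds with $L_k+\ell_{\max}$ in place of $L_k$.

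**Objective Functions.** The *throughput* of a migration is the total value of the jobs moved. A migration *relieves* $h$ if the load leaving $h$ is at least $L_h$. With one hot server and $w_j=\ell_j$, this means that the throughput is at least $L_h$.

**Notation.** A *pair* $jk$ consists of a job $j$ and a destination $k\in\mathrm{Dest}(j)\cup\{\mathrm{sv}(j)\}$. The pair with $k=\mathrm{sv}(j)$ means that $j$ stays where it is. It has value $w_{jk}=0$, and the other pairs of $j$ have value $w_{jk}=w_j$. A migration is thus a choice of one pair for each job.

For a set $E$ of pairs, $E_j$ denotes its pairs with job $j$, and $E(U)$ its pairs with destination in $U\subseteq V$. We write $x(A)=\sum_{a\in A}x_a$.

## 3 Relieving a Single Hot Server

Let $h$ be the only hot server. For an edge $e$, let $S_e$ be the side of $e$ that does not contain $h$. A job crosses $e$ exactly when its destination is in $S_e$.

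### 3.1 The Linear Program

Given a set $E$ of pairs, call a cold server $k$ *overbooked* if
$$\sum_{j:\,jk\in E}\ell_j>L_k+\ell_{\max}.$$
Other servers can accept every job that $E$ offers them, so they need no constraint. Let $P(E)$ be the polytope of vectors $x\in\mathbb R^E_{\ge0}$ with

$$x(E_j)=1\qquad\text{for each job } j,\tag{1}$$

$$x(E(S_e))\le c_e\qquad\text{for each edge } e,\tag{2}$$

$$\sum_{j:\,jk\in E}\ell_jx_{jk}\le L_k\qquad\text{for each overbooked } k.\tag{3}$$

### 3.2 Vertices Without Zeros

**Lemma 1.** *If a vertex $x$ of $P(E)$ has no zero coordinate, then all its coordinates equal 1.*

*Proof.* Suppose not. Define the *gap* of $U\subseteq V$ by
$$g(U)=\sum_{jk\in E(U)}(1-x_{jk}).$$
By (1), all terms are nonnegative and $g(V)=|E|-|J|$. By our supposition, $g(V)>0$.

Cut $T$ at the edges where (2) is tight, and call the resulting components *regions*. Both sides of a cut edge have integer gap, because $x(E(S_e))$ and $g(V)$ are integers. The complement of a region is a disjoint union of such sides, so every region has integer gap.

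An overbooked server $k$ has gap greater than 1, since by (3)
$$\ell_{\max}\,g(\{k\})\ \ge\ \sum_{j:\,jk\in E}\ell_j(1-x_{jk})\ \ge\ \sum_{j:\,jk\in E}\ell_j-L_k\ >\ \ell_{\max}.$$
Hence a region $R$ of positive gap contains at most $g(R)-1$ overbooked servers, and a region of gap zero contains none.

Fix a region $R_0$ of positive gap, and consider these equations in $d\in\mathbb R^E$:

- (a) $d(E_j)=0$ for each job $j$;
- (b) $\sum_{j:\,jk\in E}\ell_jd_{jk}=0$ for each overbooked $k$;
- (c) $d(E(R))=0$ for each region $R\ne R_0$ of positive gap.

There are at most $|J|+\sum_R g(R)-1=|E|-1$ equations, so they have a solution $d\neq0$.

In fact $d(E(R))=0$ for every region $R$. If $g(R)=0$, each pair in $E(R)$ has $x_{jk}=1$. It is then the only pair of its job, so $d_{jk}=0$ by (a). The remaining region $R_0$ follows because (a) gives $d(E)=0$.

For each cut edge $e$, the set $S_e$ is a union of regions, so $d(E(S_e))=0$. Thus moving along $d$ preserves every constraint that is tight at $x$. It follows that $x\pm\varepsilon d\in P(E)$ for small $\varepsilon>0$, and $x$ is not a vertex. ∎

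### 3.3 The Algorithm

> Start with the set $E$ of all pairs. Find a vertex $x$ of $P(E)$ maximizing $\sum w_{jk}x_{jk}$. If $x$ has zero coordinates, delete those pairs from $E$ and repeat. Otherwise output $E$.

**Theorem 1.** *For CoMP with a single hot server $h$, in a directed or undirected tree, the algorithm finds in polynomial time a nearly feasible migration whose throughput is at least that of every feasible migration. In particular, with $w_j=\ell_j$, the output relieves $h$ whenever some feasible migration does.*

*Proof.* The first polytope contains the incidence vector of every feasible migration, including the one that moves nothing. Deleting pairs creates no new overbooked server. So the restriction of $x$ lies in the next polytope, and the optimum never decreases. Every round but the last deletes one of at most $|J||V|$ pairs, and an optimal vertex can be found in polynomial time [11].

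In the last round $x$ is the all-ones vector, by Lemma 1. By (1), $E$ is a migration, and its throughput is the last optimum. By (2), it respects the edge capacities. No server is overbooked, as it would violate (3). That is, every cold server $k$ receives load at most $L_k+\ell_{\max}$. ∎

## 4 Multiple Hot Servers in Directed Trees

Now let $T$ be directed, with any number of hot servers. Let $S_e$ be the side of the arc $e$ containing its head, and let $n_e$ be the number of jobs initially in $S_e$. No job can leave $S_e$, so the number crossing $e$ is the number that end in $S_e$ minus $n_e$. We therefore replace $c_e$ by $c_e+n_e$ in (2).

Lemma 1 used only that $S_e$ is a side of $e$ and that the bound in (2) is an integer. The proofs of Section 3 thus apply unchanged, and give the following result, also noted in [6, Section 5].

**Theorem 2.** *For CoMP in a directed tree, one can find in polynomial time a nearly feasible migration whose throughput is at least that of every feasible migration.*

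As in [6], this concerns throughput. It does not maximize the number of servers relieved.

## 5 Undirected Trees and *b*-Matched Multiflows

Let $T$ be undirected, with integer edge capacities $c_e$ and node bounds $b(v)\in[0,\infty]$. A *demand* $f$ joins two distinct nodes and has a load $\ell_f\ge0$ and a profit $w_f\ge0$. Let $\delta(v)$ be the set of demands with an end at $v$. A *$b$-matched multiflow* is a set of demands of which at most $c_e$ use each edge $e$, and whose load in each $\delta(v)$ is at most $b(v)$.

Maximum throughput CoMP is a special case. Attach a new leaf to $\mathrm{sv}(j)$ by an edge of capacity one, and join it to each node of $\mathrm{Dest}(j)$ by a demand of load $\ell_j$ and profit $w_j$. Put $b(k)=L_k$ at cold servers and $b=\infty$ elsewhere.

Our proof feeds sorted groups, as in [13], into the bin merging of Chekuri, Mydlarz and Shepherd [4], and finishes with fractional local ratio [3]. We do not optimize the constants. Without node bounds, Harb [5] has recently improved the ratio 4 of [4] to $5/2$.

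Let $x$ maximize $\sum w_fx_f$ over $0\le x\le1$, subject to the linear edge and node constraints. Discard the demands with $x_f=0$ and root $T$. The *mass* of a set $B$ of demands is $x(B)$. We form *bins* of mass at most 2.

- *At a node $v$*, list $\delta(v)$ by nonincreasing load. Cut the list into consecutive bins, closing each as soon as its mass reaches 1.
- *At the edge $e$ from $v$ to its parent*, working upwards, copy the bins of $v$ and of its child edges. Remove the demands that do not use $e$, and discard empty bins. This partitions the demands using $e$. Then, while two of these bins each have mass at most 1, merge them.

**Lemma 2.** *Let $S$ contain at most one demand from each bin. Then $S$ respects the edge capacities. At each node $v$, the load of $S\cap\delta(v)$ without one heaviest member is at most $b(v)$.*

*Proof.* Suppose $e$ has $m\ge1$ bins. All have positive mass, and all but at most one have mass greater than 1. So $c_e>m-1$, and hence $m\le c_e$.

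Let $B_1,B_2,\dots$ be the bins at $v$. A demand in $B_{i+1}$ is no heavier than any demand in $B_i$, and $x(B_i)\ge1$. Its load is therefore at most $\sum_{f\in B_i}\ell_fx_f$. Summing over $i$, the members of $S\cap\delta(v)$ outside $B_1$ have load at most $b(v)$. The member in $B_1$, if there is one, is a heaviest. ∎

The *top* of a demand is the node of its path nearest the root. Order the demands by nonincreasing depth of their tops. Write $f'\prec f$ if $f'$ precedes $f$ and the two share a bin.

**Lemma 3.** *For every demand $f'$, we have $x_{f'}+\sum_{f:\,f'\prec f}x_f\le4$.*

*Proof.* The bins containing $f'$ form two sequences. Each starts with the bin at an end of $f'$ and follows the edges from there up to its top.

Suppose a later demand $f$ lies in a bin of one sequence, and the next bin belongs to the edge $e$ from $v$ to its parent. The path of $f$ contains $v$. Also $v$ is deeper than the top of $f'$, and hence deeper than the top of $f$. So $f$ uses $e$ and lies in the next bin too. Thus all the demands in the sum lie in the last bins of the two sequences, each of mass at most 2. ∎

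**Theorem 3.** *Maximum weight $b$-matched multiflow in undirected trees, and hence maximum throughput CoMP, has a polynomial time 4-approximation that respects all edge capacities and exceeds each node bound by at most $\ell_{\max}$. It also has a polynomial time 12-approximation with no violation.*

*Proof.* First discard any demand whose load exceeds the bound at one of its ends, since it is in no feasible solution. Compute $x$ and the bins. In the order above, define
$$y_f=\max\Big\{0,\ w_f-\sum_{f'\prec f}y_{f'}\Big\}.$$
Scan the demands in reverse order, adding $f$ to $S$ if $y_f>0$ and $f$ shares no bin with a demand already added.

Every $f'$ with $y_{f'}>0$ either is in $S$ or satisfies $f'\prec f$ for some $f\in S$. Therefore
$$w(S)=\sum_{f\in S}\Big(y_f+\sum_{f'\prec f}y_{f'}\Big)\ge\sum_f y_f .$$
On the other hand, Lemma 3 gives
$$\sum_f w_fx_f\le\sum_f x_f\Big(y_f+\sum_{f'\prec f}y_{f'}\Big)\le4\sum_f y_f .$$
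Together with Lemma 2, this proves the first claim.

For the second, we separate the heaviest demand at each node from the rest, a device familiar from demand matching [12]. Color $S$ in order of nonincreasing load, using three colors. Each demand avoids the color of the first demand already colored at each of its two ends, if there is one. At any node, a color class then either contains the first demand alone or omits it. By the initial discarding and Lemma 2, every class is feasible. The best class has profit at least $w(S)/3$. ∎

## References

1. S. Ahmadian and Z. Friggstad. Further approximations for demand matching: matroid constraints and minor-closed graphs. In *ICALP*, 2017.
2. N. Bansal, R. Khandekar, and V. Nagarajan. Additive guarantees for degree-bounded directed network design. *SIAM Journal on Computing*, 39(4), 2009.
3. R. Bar-Yehuda, M. Halldórsson, J. Naor, H. Shachnai, and I. Shapira. Scheduling split intervals. *SIAM Journal on Computing*, 36(1), 2006.
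4. C. Chekuri, M. Mydlarz, and F. B. Shepherd. Multicommodity demand flow in a tree and packing integer programs. *ACM Transactions on Algorithms*, 3(3), 2007.
5. E. Harb. Improved integrality gap for multicommodity flow on trees. arXiv:2609.07949, 2026.
6. N. Jain, I. Menache, J. Naor, and F. B. Shepherd. Topology-aware VM migration in bandwidth oversubscribed datacenter networks. In *ICALP*, 2012.
7. T. Király, L. C. Lau, and M. Singh. Degree bounded matroids and submodular flows. *Combinatorica*, 32(6):703–720, 2012.
8. L. C. Lau, R. Ravi, and M. Singh. *Iterative Methods in Combinatorial Optimization.* Cambridge University Press, 2011.
9. A. Linhares, N. Olver, C. Swamy, and R. Zenklusen. Approximate multi-matroid intersection via iterative refinement. arXiv:1811.09027.
10. B. Saha and A. Srinivasan. A new approximation technique for resource-allocation problems. arXiv:1001.1470 (revised version).
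11. A. Schrijver. *Theory of Linear and Integer Programming.* John Wiley & Sons, 1998.
12. F. B. Shepherd and A. Vetta. The demand-matching problem. *Mathematics of Operations Research*, 32(3), 2007.
13. D. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 62:461–474, 1993.
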